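# Total Temporal Answer Sets on k-Loops: A Short Correctness Proof for the Translation to ASP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short correctness proof for the translation of temporal action theories into Answer Set Programming (ASP) due to Giordano, Martelli and Theseider Dupré. For a fixed bound and loop point, the total answer sets of the translation correspond one to one to the total temporal answer sets whose actions and states both follow that loop. On every answer set, the encoding evaluates formulas of Dynamic Linear Time Temporal Logic (DLTL) correctly. One elementary splitting lemma, proved here, handles the temporal rules, their translation and the encoding of formulas. Two examples show that the conditions on loops and totality, which the original statement leaves partly implicit, cannot be dropped.

**Keywords:** Answer Set Programming, Temporal Logic, Bounded Model Checking, Splitting.

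## 1 Introduction

Temporal logic lets an action theory describe executions that never terminate. Bounded model checking (Biere et al. 2003) searches for such executions among the finite paths that end with a back loop, and Heljanko and Niemelä (2003) showed how to perform this search in ASP. Giordano, Martelli and Theseider Dupré (2013), cited below as GMT, extended the method to action theories with constraints in DLTL (Henriksen and Thiagarajan 1999).

The main result of GMT is the correctness of their translation. Their Theorem 1 relates temporal answer sets to ordinary ones, their Theorem 2 concerns the evaluation of formulas, and a corollary combines the two. The proof builds three candidate answer sets and checks each for closure and for minimality, by cases on the kinds of rules.

Here we compare closure and minimality once, in a lemma stating that a layered program can be solved level by level. It follows that the temporal semantics and the translation impose the same condition on each step of an execution. Unfolding a loop creates no new steps, which gives both directions of Theorem 1. The same lemma reduces Theorem 2 to the fact that a derivation of an until formula is an accepting run of its automaton. No external theorem is used.

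Read literally, Theorem 1 of GMT and its corollary are false, and we prove them with three points made explicit:

- The states must loop, as well as the actions.
- Totality of an answer set, which GMT presuppose when associating a model with it, must include the last state $k+1$.
- The correspondence is one to one for a fixed bound and loop point.

Section 5 shows that each point is necessary. Theorem 2 needs no amendment, and we prove it without the original assumption that the domain description is well-defined.

Section 2 recalls DLTL, and Section 3 recalls temporal answer sets. Section 4 presents the translation, and Section 5 states its correctness. Related work is discussed in Section 6. The proofs are in Appendix A.

## 2 Dynamic Linear Time Temporal Logic

Let $\Sigma$ be a finite non-empty set of actions and $\mathcal P$ a set of fluent names. A *model* $M=(\sigma,V)$ consists of a sequence $\sigma=a_0a_1\ldots\in\Sigma^\omega$ and sets $V(n)\subseteq\mathcal P$ for $n\ge0$. Position $n$ stands for the prefix of $\sigma$ of length $n$.

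Formulas are built from $\top$, $\bot$ and fluent names by $\neg\alpha$, $\alpha\vee\beta$ and $\alpha\,\mathcal U^{\mathcal A(q)}\beta$. Here $\mathcal A=(Q,\delta,Q_F)$ is a nondeterministic finite automaton over $\Sigma$ without $\varepsilon$-moves, started in $q\in Q$. Like GMT's translation, we use automata in place of the equivalent regular programs.

We have $M,n\models f$ iff $f\in V(n)$, and the Boolean cases are as usual. Finally, $M,n\models\alpha\,\mathcal U^{\mathcal A(q)}\beta$ iff there are $m\ge0$ and states $q=q_0,\ldots,q_m$ such that

$$q_m\in Q_F,\quad M,n+m\models\beta,\quad\text{and for all } t<m:\ \ q_{t+1}\in\delta(q_t,a_{n+t}),\ \ M,n+t\models\alpha. \tag{1}$$

$M$ *satisfies* $\alpha$ if $M,0\models\alpha$. The *height* of a formula is the nesting depth of its operators, and does not depend on $q$.

## 3 Domain descriptions and temporal answer sets

A *ground program* $P$ is a possibly infinite set of rules $H\leftarrow C_1,\ldots,C_r$. The head $H$ is a literal or $\bot$, and each *condition* $C_i$ is $L$ or $\mathit{not}\ L$ for a literal $L$. Given a set $X$ of literals, the *reduct* $P^X$ is obtained by deleting the rules having a condition $\mathit{not}\ L$ with $L\in X$, and erasing the remaining $\mathit{not}$ conditions. A set of literals is *closed* under $P^X$ if it contains the head of each rule whose body it includes; no such set contains $\bot$. $X$ is an *answer set* of $P$ if it is consistent and closed under $P^X$, and no proper subset of it is closed under $P^X$ (Gelfond and Lifschitz 1991).

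A *fluent literal* $l$ is $f$ or $\neg f$ with $f\in\mathcal P$, and $\bar l$ is its complement. A *state* is a consistent set of fluent literals. It is *complete* if it contains $f$ or $\neg f$ for each $f$. A *domain description* $D=(\Pi,\mathcal C)$ consists of a set $\mathcal C$ of formulas and a set $\Pi$ of *laws* of the following kinds, where $l_0$ is a fluent literal or $\bot$.

| Kind | Form | Conditions, possibly preceded by $\mathit{not}$ |
|---|---|---|
| initial state law | $l_0\leftarrow \mathit{Body}$ | $l$ |
| static causal law | $\Box(l_0\leftarrow \mathit{Body})$ | $l$ |
| dynamic causal law | $\Box(\bigcirc l_0\leftarrow \mathit{Body})$ | $l$ and $\bigcirc l$ |
| action law for $a$ | $\Box([a]l_0\leftarrow \mathit{Body})$ | $l$ and $[a]l$ |

Precondition laws and state constraints are laws with $l_0=\bot$. Other special cases are the *persistency laws* $\Box(\bigcirc l\leftarrow l,\mathit{not}\bigcirc\bar l)$ and the *completion laws* $l\leftarrow\mathit{not}\ \bar l$. GMT always include the completion laws in $\Pi$.

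Given $\sigma$, write $l^n$ for $[a_0;\ldots;a_{n-1}]l$, and let $\bot^n$ be $\bot$. A *temporal interpretation* $(\sigma,S)$ consists of $\sigma$ and a set $S$ of literals $l^n$ such that each $w_n=\{l: l^n\in S\}$ is a state. Its model has the actions $\sigma$ and $V(n)=w_n\cap\mathcal P$. At position $n$:

- $l$ is true iff $l^n\in S$;
- $\bigcirc l$ is true iff $l^{n+1}\in S$;
- $[a]l$ is true iff $a\ne a_n$ or $l^{n+1}\in S$.

Initial state laws apply at position $0$, and the other laws at all positions. The *reduct* of $\Pi$ relative to $(\sigma,S)$ keeps, at each position, the applicable laws whose $\mathit{not}$ conditions hold there, with these conditions erased. $(\sigma,S)$ is a *temporal answer set* of $\Pi$ if $S$ is minimal among the $S'$ such that $(\sigma,S')$ satisfies, at each position, the rules kept there.

An interpretation is *total* if all its states are complete. $D$ is *well-defined* if all temporal answer sets of $\Pi$ are total. An *extension* of $D$ is a total temporal answer set of $\Pi$ whose model satisfies $\mathcal C$.

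Given $0\le j\le k$, define a successor function $s$ on $\{0,\ldots,k\}$ and a map $h$ from positions to $\{0,\ldots,k\}$ by

$$s(i)=i+1\ \ (i<k),\qquad s(k)=j,\qquad h(0)=0,\qquad h(n+1)=s(h(n)).$$

Thus $h(n)=n$ for $n\le k$, and $h(k+1)=j$. An interpretation is a *$(k,j)$-loop* if $a_n=a_{h(n)}$ and $w_n=w_{h(n)}$ for all $n$.

## 4 Translation to ASP

We give the translation of GMT in ground form, with the predicates defined by facts (*state*, *action*, *fluent*, *trans*, *final*) already evaluated. As in their Appendix B, the states are $0,\ldots,k+1$ and actions occur in $0,\ldots,k$. That encoding also derives $\neg\mathit{next}(k,k+1)$ and some *sat* atoms at $k+1$. We omit these, since they are determined by the other literals and have no effect on them.

We reuse $f^n$ and $(\neg f)^n$ as names for $\mathit{holds}(f,n)$ and $\neg\mathit{holds}(f,n)$. The *instance at $n$* of a law is obtained by dropping $\Box$, replacing $\bigcirc l$ and $[a]l$ by $l^{n+1}$, and replacing each remaining $l$ by $l^n$. For an action law for $a$, the condition $\mathit{occurs}(a,n)$ is added. We group the instances as follows:

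- $G_0$ contains the instances at $0$ of the initial state laws and static laws;
- $G_{n+1}$ contains the instances at $n$ of the dynamic laws and action laws, and the instances at $n+1$ of the static laws.

Observe that $G_{n+1}$ is $G_1$ with all times increased by $n$.

The program $\mathit{tr}_k(\Pi)$ consists of $G_0,\ldots,G_{k+1}$ and the following rules, for $i,i'\in\{0,\ldots,k\}$, $a,b\in\Sigma$ and fluent literals $l$:

$$\mathit{occurs}(a,i)\leftarrow\mathit{not}\ \neg\mathit{occurs}(a,i)\qquad \neg\mathit{occurs}(a,i)\leftarrow\mathit{occurs}(b,i)\quad(a\ne b)\tag{2}$$

$$\mathit{next}(k,i)\leftarrow\mathit{not}\ \neg\mathit{next}(k,i)\qquad \neg\mathit{next}(k,i)\leftarrow\mathit{next}(k,i')\quad(i\ne i')\tag{3}$$

$$\mathit{next}(i,i+1)\leftarrow\qquad(i<k)\tag{4}$$

$$\mathit{diff\_last}(i)\leftarrow l^{\,i},\ \bar l^{\,k+1}\tag{5}$$

$$\mathit{eq\_last}(i)\leftarrow\mathit{not}\ \mathit{diff\_last}(i)\tag{6}$$

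$$\bot\leftarrow\mathit{next}(k,i),\ \mathit{not}\ \mathit{eq\_last}(i)\tag{7}$$

Let $\Phi$ be any set of formulas closed under subformulas and under passing from $\alpha\,\mathcal U^{\mathcal A(q)}\beta$ to $\alpha\,\mathcal U^{\mathcal A(q')}\beta$ for $q'\in\delta(q,a)$. The program $\mathit{tr}'_k(\Pi)$ adds to $\mathit{tr}_k(\Pi)$ the following rules, for the formulas of $\Phi$:

$$
\begin{aligned}
\mathit{sat}(\top,i)&\leftarrow\\
\mathit{sat}(f,i)&\leftarrow f^i\\
\mathit{sat}(\neg\alpha,i)&\leftarrow\mathit{not}\ \mathit{sat}(\alpha,i)\\
\mathit{sat}(\alpha\vee\beta,i)&\leftarrow\mathit{sat}(\alpha,i)\\
\mathit{sat}(\alpha\vee\beta,i)&\leftarrow\mathit{sat}(\beta,i)\\
\mathit{sat}(\alpha\,\mathcal U^{\mathcal A(q)}\beta,i)&\leftarrow\mathit{sat}(\beta,i)&&(q\in Q_F)\\
\mathit{sat}(\alpha\,\mathcal U^{\mathcal A(q)}\beta,i)&\leftarrow\mathit{sat}(\alpha,i),\mathit{occurs}(a,i),\mathit{next}(i,i'),\mathit{sat}(\alpha\,\mathcal U^{\mathcal A(q')}\beta,i')&&(q'\in\delta(q,a))
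\end{aligned}
$$

For $D=(\Pi,\mathcal C)$ with $\mathcal C\subseteq\Phi$, the program $\mathit{tr}_k(D)$ further adds $\bot\leftarrow\mathit{not}\ \mathit{sat}(\alpha,0)$ for each $\alpha\in\mathcal C$.

## 5 Correctness of the translation

By Lemma 2 of Appendix A, an answer set $R$ of $\mathit{tr}_k(\Pi)$ contains exactly one atom $\mathit{occurs}(a_i,i)$ for each $i\le k$, and exactly one atom $\mathit{next}(k,j)$. We call $j$ its *loop point*. Its states are $w_i=\{l:l^i\in R\}$ for $i\le k+1$, and $R$ is *total* if they are all complete.

The *unfolding* of $R$ is the interpretation with action $a_{h(n)}$ and state $w_{h(n)}$ at position $n$. The model $M_R$ associated with $R$ is the model of its unfolding.

**Theorem 1.** *Let $\Pi$ be a set of laws and $0\le j\le k$.*

1. *Every total temporal answer set of $\Pi$ that is a $(k,j)$-loop is the unfolding of exactly one total answer set of $\mathit{tr}_k(\Pi)$ with loop point $j$.*
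2. *The unfolding of every total answer set of $\mathit{tr}_k(\Pi)$ with loop point $j$ is a total temporal answer set of $\Pi$ and a $(k,j)$-loop.*

*In both cases the two answer sets have the same temporal model.*

For a well-defined domain description, the totality hypothesis in item 1 holds automatically.

**Theorem 2.** *Let $\Pi$ be a set of laws. Each answer set $R$ of $\mathit{tr}_k(\Pi)$ is included in exactly one answer set $R'$ of $\mathit{tr}'_k(\Pi)$, and $R\mapsto R'$ is a bijection between the answer sets of the two programs. For all $\gamma\in\Phi$ and $n\ge0$,*

$$\mathit{sat}(\gamma,h(n))\in R'\quad\text{iff}\quad M_R,n\models\gamma .$$

*In particular, $M_R$ satisfies $\gamma$ iff $\mathit{sat}(\gamma,0)\in R'$.*

We apply the terms total, loop point and unfolding to $R'$ through $R$.

**Corollary 1.** *For $0\le j\le k$, unfolding is a bijection from the total answer sets of $\mathit{tr}_k(D)$ with loop point $j$ onto the extensions of $D$ that are $(k,j)$-loops.*

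The next examples show that the hypotheses are needed even for well-defined domain descriptions. Both have a single fluent $f$ and include the completion laws. Their answer sets can be read off from Lemma 2.

**Example 1.** Let $\Sigma=\{a\}$, with the laws $\Box([a]l\leftarrow\mathit{not}\ [a]\bar l)$ for $l=f,\neg f$. The temporal answer sets are all the sequences of complete states over $\sigma=a^\omega$. Those that are not eventually periodic are not unfoldings, so it is not enough that $\sigma$ loops. Moreover, a constant sequence is a $(k,j)$-loop for every $j\le k$, so unfolding is not injective unless $j$ is fixed.

**Example 2.** Let $\Sigma=\{a,b\}$, with the laws

$$f\qquad\quad\Box[b]f\qquad\quad\Box([a]\bot\leftarrow\mathit{not}\ f)\qquad\quad\Box([b]\bot\leftarrow\mathit{not}\ f).$$

From the initial state $\{f\}$, action $b$ leads to $\{f\}$. Action $a$ leads to $\emptyset$, where no action is executable. Hence the only temporal answer set has $\sigma=b^\omega$, and it is total.

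However, $\mathit{tr}_k(\Pi)$ has an answer set with actions $b^ka$ and states $w_0=\dots=w_k=\{f\}$, $w_{k+1}=\emptyset$, because rule (5) finds no conflict between $\{f\}$ and $\emptyset$. Its unfolding contains $a$, so it is not a temporal answer set. Thus completeness of the states $0,\ldots,k$ does not suffice for item 2 of Theorem 1.

This situation cannot arise when $\Pi$ contains the completion and persistency laws for all fluents, as in the examples of GMT. The former laws make $w_0$ complete, and the latter carry completeness from $w_n$ to $w_{n+1}$. Every answer set of $\mathit{tr}_k(\Pi)$ is then total.

For arbitrary $\Pi$, one can replace (5) by the rules

$$\mathit{diff\_last}(i)\leftarrow l^i,\mathit{not}\ l^{k+1}\qquad\qquad\mathit{diff\_last}(i)\leftarrow l^{k+1},\mathit{not}\ l^i .$$

Then (7) enforces $w_{k+1}=w_j$. The proof of Theorem 1 uses totality only to obtain this equality, so for this variant the theorem holds with "total" deleted throughout.

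## 6 Conclusions and related work

We have shown that, for total answer sets and a fixed loop, the correctness of the translation comes from its enforcing the same one-step relation as the temporal semantics. The argument covers all kinds of laws, the auxiliary predicates and the positions beyond the back loop. It needs no finiteness of $\Pi$ or $\mathcal P$ and no acyclicity of the causal laws.

The language, the translation and the results, up to the amendments above, are due to GMT. They also associate a transition system with $\Pi$, a view that they pursue in their work on complete bounded model checking (Giordano et al. 2015). In GMT the transitions are extracted from infinite temporal answer sets and play no role in the correctness proof. Ours are defined by the one-step program $G_1$, so they also describe finite executions that cannot be continued, such as the one in Example 2.

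The tools we use are known. Lemma 1 is a form of the splitting sequence theorem of Lifschitz and Turner (1994), for which we include a direct proof. Reading the answer sets of a time-stamped program as paths goes back at least to Lifschitz and Turner (1999). Aguado et al. (2011) expand temporal programs whose past does not depend on their future into infinite ordinary programs, as we do in Lemma 2(a). They work in Temporal Equilibrium Logic, which Aguado et al. (2013) relate to temporal answer sets.

The plan of the proof of Theorem 2, a unique extension followed by induction on formulas, is the one used for LTL by Heljanko and Niemelä (2003). The equality test at the end of Section 5 is also modelled on theirs. Our contribution is to obtain the whole correctness result from a single lemma, and to identify the hypotheses that it needs.

## Appendix A

Suppose that each literal has a *level* in a well-ordered set, the same as its complement. A ground program $P=\bigcup_\lambda P_\lambda$ is *layered* if every rule of $P_\lambda$ has as head $\bot$ or a literal of level $\lambda$, and mentions no literal of a higher level.

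For a set $X$ of literals, let $X_\lambda$ be its part of level $\lambda$. Let $P_\lambda[X]$ result from $P_\lambda$ by *evaluating* in $X$ the conditions on literals below $\lambda$: a rule is deleted if one of them is false, and otherwise they are erased.

**Lemma 1.** *$X$ is an answer set of a layered program $P$ iff, for every $\lambda$, $X_\lambda$ is an answer set of $P_\lambda[X]$.*

*Proof.* Let $T_\lambda$ be the reduct of $P_\lambda[X]$ relative to $X_\lambda$. By construction, for any $Y$ that agrees with $X$ below $\lambda$,

$$Y\text{ is closed under }(P_\lambda)^X\quad\text{iff}\quad Y_\lambda\text{ is closed under }T_\lambda.\tag{8}$$

Taking $Y=X$, we see that $X$ is consistent and closed under $P^X$ iff each $X_\lambda$ is consistent and closed under $T_\lambda$. Assume that this holds. It remains to compare minimality.

If $Y\subsetneq X$ is closed under $P^X$, take the least $\lambda$ with $Y_\lambda\ne X_\lambda$. By (8), $Y_\lambda\subsetneq X_\lambda$ is closed under $T_\lambda$.

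Conversely, if $Z\subsetneq X_\lambda$ is closed under $T_\lambda$, let $Y=(X\setminus X_\lambda)\cup Z$. By (8), $Y$ is closed under $(P_\lambda)^X$. Any other rule of $P^X$ with body in $Y\subseteq X$ has its head in $X\setminus X_\lambda$, hence in $Y$. So $Y\subsetneq X$ is closed under $P^X$. ∎

For a state $w$, write $w^n=\{l^n:l\in w\}$. Call $w$ *initial* if $w^0$ is an answer set of $G_0$. Write $v\xrightarrow{a}w$ if $w^1$ is an answer set of the program obtained from $G_1$ by evaluating its conditions about time $0$ in $v^0\cup\{\mathit{occurs}(a,0)\}$. Since $G_{n+1}$ is a shifted copy of $G_1$, it defines the same relation between the times $n$ and $n+1$. A *path* is a finite or infinite sequence $w_0\xrightarrow{a_0}w_1\xrightarrow{a_1}\cdots$ with $w_0$ initial.

**Lemma 2.**

(a) *An interpretation is a temporal answer set of $\Pi$ iff its states and actions form an infinite path.*

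(b) *The answer sets $R$ of $\mathit{tr}_k(\Pi)$ correspond one to one to the pairs of a path $w_0\xrightarrow{a_0}\cdots\xrightarrow{a_k}w_{k+1}$ and an index $j\le k$ such that $w_j\cup w_{k+1}$ is consistent. Here $l^n\in R$ iff $l\in w_n$, $\mathit{occurs}(a,i)\in R$ iff $a=a_i$, and $\mathit{next}(i,i')\in R$ iff $i'=s(i)$.*

*Proof.* (a) Fix $\sigma$. At position $n$, an action law for $a\ne a_n$ has a true head in every interpretation over $\sigma$, so it can be discarded. In every other law applied at $n$, an expression $l$, $\bigcirc l$ or $[a]l$ is true in an interpretation $(\sigma,S')$ iff its replacement in the instance at $n$ belongs to $S'$. Hence the temporal answer sets over $\sigma$ are the ordinary answer sets of $\bigcup_nG_n$, with the conditions $\mathit{occurs}(a,n)$ evaluated according to $\sigma$. Apply Lemma 1, with $G_n$ and the literals $l^n$ at level $n$.

(b) Apply Lemma 1 with the following levels in increasing order, each carrying the literals it defines: one copy of (2) for each $i$, then (3), (4), $G_0,\ldots,G_{k+1}$, (5), (6), (7).

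Each of the levels (2) and (3) consists of the rules $x\leftarrow\mathit{not}\ \neg x$ and $\neg x\leftarrow y$ $(y\ne x)$, over a non-empty set of atoms. Every set $\{x\}\cup\{\neg y:y\ne x\}$ is the least set closed under its reduct, hence an answer set. There are no others. An answer set containing an atom $x$ has this form by closure and consistency. One containing no atom would have a reduct without facts and would therefore be empty, whereas the reduct relative to $\emptyset$ has facts.

So the levels up to (4) choose $a_0,\ldots,a_k$ and $j$ freely, and make $\mathit{next}$ the graph of $s$. The levels $G_0,\ldots,G_{k+1}$ then say exactly that the states and actions form a path. After evaluation, (5) and (6) are sets of facts, and they give $\mathit{eq\_last}(i)$ iff $w_i\cup w_{k+1}$ is consistent. Level (7) requires this for $i=j$. ∎

**Proof of Theorem 1.** Two complete states have a consistent union iff they are equal. By Lemma 2(b), the total answer sets with loop point $j$ therefore correspond one to one to the paths

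$$w_0\xrightarrow{a_0}\cdots\xrightarrow{a_k}w_{k+1}\quad\text{of complete states with }w_{k+1}=w_j.\tag{9}$$

For item 1, take a total temporal answer set that is a $(k,j)$-loop. By Lemma 2(a) and $h(k+1)=j$, its first $k+1$ steps form a path (9). This path unfolds to the given interpretation, by the definition of a loop. No other path (9) does, since each is an initial segment of its own unfolding.

For item 2, a path (9) has $w_i\xrightarrow{a_i}w_{s(i)}$ for all $i\le k$. Taking $i=h(n)$ gives

$$w_{h(n)}\xrightarrow{a_{h(n)}}w_{h(n+1)}\quad\text{for all }n.$$

So the unfolding is an infinite path of complete states, and by Lemma 2(a) it is a total temporal answer set. It is a $(k,j)$-loop because $h(h(n))=h(n)$. ∎

**Proof of Theorem 2.** Place the atoms $\mathit{sat}(\gamma,i)$ and their rules above the levels of $\mathit{tr}_k(\Pi)$, with one level for each height of $\gamma$. After evaluation, such a level contains no $\mathit{not}$, no negative literal and no head $\bot$. Its only answer set is therefore the set of its derivable atoms.

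By Lemma 1, the answer sets of $\mathit{tr}'_k(\Pi)$ are exactly the sets $R'$ obtained from an answer set $R$ of $P=\mathit{tr}_k(\Pi)$ by adding these atoms level by level. Such an $R'$ includes no other answer set $R_0$ of $P$. Indeed, we would have $R_0\subseteq R$ with $R_0$ closed under $P^R\subseteq P^{R_0}$, so $R_0=R$ by minimality.

We prove the equivalence, for all $n$, by induction on the height of $\gamma$. For $\top$, $\bot$, fluent names, $\neg$ and $\vee$, the rules restate the truth conditions. For until formulas, the evaluated rules are:

- the fact $\mathit{sat}(\alpha\,\mathcal U^{\mathcal A(q)}\beta,i)$, when $q\in Q_F$ and $\mathit{sat}(\beta,i)\in R'$;
- $\mathit{sat}(\alpha\,\mathcal U^{\mathcal A(q)}\beta,i)\leftarrow\mathit{sat}(\alpha\,\mathcal U^{\mathcal A(q')}\beta,s(i))$, when $q'\in\delta(q,a_i)$ and $\mathit{sat}(\alpha,i)\in R'$.

A derivation of $\mathit{sat}(\alpha\,\mathcal U^{\mathcal A(q)}\beta,h(n))$ is thus a chain of $m\ge0$ rules of the second kind ending in a fact. It passes through the indices $h(n),\ldots,h(n+m)$. Such a chain exists iff there are $q=q_0,\ldots,q_m$ with $q_m\in Q_F$, $\mathit{sat}(\beta,h(n+m))\in R'$ and, for all $t<m$,

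$$q_{t+1}\in\delta(q_t,a_{h(n+t)})\quad\text{and}\quad\mathit{sat}(\alpha,h(n+t))\in R'.$$

The action of $M_R$ at position $n+t$ is $a_{h(n+t)}$. By the induction hypothesis for $\alpha$ and $\beta$, this is exactly condition (1) for $M_R$. ∎

**Proof of Corollary 1.** Put the rules $\bot\leftarrow\mathit{not}\ \mathit{sat}(\alpha,0)$ on a new top level. By Lemma 1 and Theorem 2, the answer sets of $\mathit{tr}_k(D)$ are the sets $R'$ for which $M_R$ satisfies $\mathcal C$. Restricting the bijection of Theorem 1 to the models of $\mathcal C$ gives the claim. ∎
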